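# Interaction Makes Smooth Submodular Set Cover Harder to Approximate at Concave Corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the smooth interactive submodular set cover problem of He and Yue, each hypothesis in a class $H$ must reach a utility threshold that falls as the evidence against it grows. We ask what it costs to meet these thresholds within a tolerance $\epsilon$, relative to the best policy that meets them exactly. For each fixed continuous piecewise-linear threshold curve, we give a greedy algorithm with ratio $\ln|H|+\gamma\ln(1/\epsilon)+O(1)$, where $\gamma\in[1,2]$ is an explicit function of the curve's sharpest concave corner. We prove that both coefficients are optimal unless NP has randomized quasi-polynomial algorithms. When the responses are known in advance, a different algorithm achieves $2\ln|H|+\ln(1/\epsilon)+O(1)$, in time polynomial in the input size and $1/\epsilon$. Under the same complexity assumption, interaction therefore raises the coefficient of $\ln(1/\epsilon)$ for exactly those piecewise-linear curves that are not convex. The gap becomes arbitrarily large if a hypothesis may have several distance functions.

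## 1 Introduction

Interactive submodular set cover (ISSC) [12, 13] asks for a cheap sequence of queries that satisfies every plausible hypothesis, whatever responses the queries receive. He and Yue [15] introduced smooth ISSC, in which a curve $\alpha$ converts the distance $G_h$ between hypothesis $h$ and the responses into a target for its utility $F_h$. They handle real-valued utilities by allowing a shortfall of $\epsilon$. Their results for real-valued utilities require a convexity condition on $\alpha$ and rational distances with a fixed denominator, and they ask what holds more generally.

The guarantees in this line of work come from combining all the constraints into one submodular meta-objective and covering it greedily. This analysis gives the same ratio whether or not the responses are known in advance. The known hardness result [12] is inherited from ordinary set cover. Together these facts suggest that interaction has no effect on approximability.

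In this paper, we show that it has an effect for non-convex thresholds, and we measure it. Fix a continuous piecewise-linear curve whose successive pieces fall with slopes $s_1,s_2,\dots\ge 0$, and set

$$\gamma(\alpha)=\max_{n:\ s_n<s_{n+1}}\ \frac{2}{1+\sqrt{s_n/s_{n+1}}}, \tag{1}$$

with $\gamma(\alpha)=1$ if there is no such $n$. We compare the cost of reaching tolerance $\epsilon$ with the optimal cost of meeting the thresholds exactly, and we allow time polynomial in $1/\epsilon$.

Our main result is that the optimal ratio is asymptotically $\ln|H|+\gamma(\alpha)\ln(1/\epsilon)$, assuming that NP has no randomized quasi-polynomial algorithms. The upper bound allows both utilities and distances to be real-valued. The lower bound applies to all efficient algorithms and is measured against the optimal policy.

We then show that the factor $\gamma(\alpha)$ is caused by interaction. With known responses, linear programming achieves $2\ln|H|+\ln(1/\epsilon)+O(1)$ for every such curve. Consider the ramp that keeps a fixed threshold for a while and then lowers it linearly to zero. It has $\gamma=2$, so interaction doubles the optimal ratio when $\ln|H|=o(\ln(1/\epsilon))$. With $d-1$ distance functions per hypothesis, we construct threshold surfaces for which this factor is arbitrarily close to $d$.

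## 2 Background

**Submodular Set Cover.** All set functions in this paper vanish on the empty set. We write $S\oplus q$ for $S\cup\{q\}$ and $(x)_+$ for $\max(x,0)$. A function $F$ is monotone submodular if the gain $F(S\oplus q)-F(S)$ is non-negative and non-increasing in $S$. Submodular set cover asks for a cheapest set with $F(S)\ge A$. Greedy selection has a logarithmic ratio [18], and it reaches $A-\epsilon$ at no more than $1+\ln(A/\epsilon)$ times the optimal cost of reaching $A$ [11].

**Interactive Submodular Set Cover.** Guillory and Bilmes [12] let an adversary respond to each query. For an integer threshold $A$ they obtain the ratio $1+\ln(|H|A)$, and they prove hardness of $(1-\delta)\max(\ln|H|,\ln A)$. In their noisy version [13], a hypothesis is dismissed once its distance reaches a cutoff. They encode this alternative by multiplying the utility deficit by the distance deficit.

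**Smooth Thresholds.** For convex curves, the bound of He and Yue [15, Theorem 4.10] is $\ln|H|+\ln(1/\epsilon)$ plus terms that depend on the number of queries and on the range and denominator of $G_h$. Their Condition 4.5 is the discrete form of $s_1\ge s_2\ge\cdots$. Without that condition they use a circuit of constraints [15, Theorem D.7]. If all values are multiples of $\epsilon$ and the curve is sampled at that resolution, the circuit gives $\ln|H|+3\ln(1/\epsilon)+O(1)$.

## 3 Problem Statement

> **Problem 1** Smooth ISSC with tolerance $\epsilon$
>
> **Given:** Finite sets $H$, $\mathcal Q$, $\mathcal R$ of hypotheses, queries and responses. Positive integer costs $c(q)$. Non-empty predictions $q(h)\subseteq\mathcal R$. Monotone submodular functions $F_h,G_h:2^{\mathcal Q\times\mathcal R}\to\mathbb R_{\ge0}$, where a pair $(q,r)$ with $r\in q(h)$ never increases $G_h$.
>
> **Protocol:** Ask queries one at a time. An arbitrary target, possibly outside $H$, responds.
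>
> **Goal:** Stop with a set $S$ of query-response pairs such that $F_h(S)\ge\alpha(G_h(S))-\epsilon$ for every $h\in H$.

He and Yue evaluate $G_h$ on all the responses that the target could give. The two formulations are equivalent [15, Lemma A.1], because unseen responses can only increase $G_h$, and the target may agree with $h$ on every unasked query.

The *state* of $h$ is $z_h(S)=(F_h(S),G_h(S))$. A point $(f,g)\ge0$ is *feasible* if $f\ge\alpha(g)$ and *violating* if $f<\alpha(g)-\epsilon$.

**Threshold Curves.** Throughout, $\alpha$ is fixed, non-negative, non-increasing and Lipschitz, with bounded support and $A:=\alpha(0)>0$. Terms written $O(1)$ in our ratios depend only on $\alpha$. We call $\alpha$ *polygonal* if it is piecewise linear with finitely many rational vertices. Its breakpoints are then $0=\kappa_0<\dots<\kappa_N$, with $\alpha(\kappa_N)=0$ and slope $-s_n$ on $[\kappa_{n-1},\kappa_n]$. A breakpoint with $s_n<s_{n+1}$ is a *concave corner*.

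**Non-Interactive Version.** Here each query has one known response, so the functions are defined on subsets of $\mathcal Q$. The goal is still $F_h(S)\ge\alpha(G_h(S))-\epsilon$. Settings B and C in the experiments of [15] have this form, with step thresholds. This version is a special case of Problem 1: add a second response that every hypothesis predicts and that gives every hypothesis utility $A$.

**Several Distances.** We also consider states in $\mathbb R^d_{\ge0}$ for fixed $d\ge2$. Then $G_h$ is a vector of $d-1$ distance functions, and $\alpha$ is a surface with the same properties as above. Unless stated otherwise, $d=2$.

**Ratios and Efficiency.** Let $OPT$, assumed finite, be the least worst-case cost of a policy that meets the goal with $\epsilon=0$. An algorithm has ratio $a$ at tolerance $\epsilon$ if it always meets the goal of Problem 1 at cost at most $a\cdot OPT$. We take $0<\epsilon<\min(1,A)$.

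The functions $F_h$, $G_h$ and $\alpha$ are available through value oracles, with no common denominator assumed. An algorithm is *efficient* if its time per move is polynomial in $|H|$, $|\mathcal Q|$, $|\mathcal R|$, $1/\epsilon$ and the bit length of the costs and oracle values. A randomized algorithm may take expected polynomial time per move, but its ratio must hold with certainty.

Our interactive lower bounds use the following assumption. For deterministic algorithms, its deterministic analogue suffices.

**Assumption 3.1.** $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$.

## 4 Algorithms & Main Results

### 4.1 Approach Outline

Near a concave corner, a hypothesis can be satisfied by reaching the piece to the left of the corner or the piece to the right. An efficient algorithm cannot tell which piece an optimal solution uses for each hypothesis, so in effect it pursues a mixture of the two.

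With known responses, this mixture costs little. One target has more utility than the corner and the other has more distance. Pursuing both soon takes the state past the corner in both coordinates.

An adversary can prevent this by moving both targets toward the corner as the state approaches it. Rescale the distance so that the two slopes are $L$ and $1/L$, with $L\le1$. If both coordinates are $\rho$ short of the corner, then a gain of $(1+L)\rho$ in either one is enough. An algorithm that divides its effort evenly therefore shrinks $\rho$ at relative rate $(1+L)/2$ per $OPT$ spent. This gives the coefficient $2/(1+L)$ in (1). The supplementary material contains the proofs.

### 4.2 Interactive Version

The upper bound uses the worst-case greedy rule of [12, 15] with a new meta-objective. Given a potential $\Phi$ on states, let $\Gamma(S)=\sum_h\Phi(z_h(S))$.

> **Algorithm 1** Worst-case greedy with potential $\Phi$
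>
> 1. Start with $S=\emptyset$.
> 2. While some state $z_h(S)$ is violating, ask a query $q$ that maximizes $\min_{r}\,(\Gamma(S)-\Gamma(S\oplus(q,r)))/c(q)$, and add the observed pair to $S$.

At a concave corner with positive slopes, let $x$ and $y$ be the rescaled shortfalls of the two coordinates. The main ingredient of our potential is

$$\min(x+Ly,\ Lx+y)\cdot\max(x,y)^{(1-L)/(1+L)},$$

taken to be zero wherever the first factor is not positive.

**Theorem 4.1.** *For every polygonal $\alpha$, there is a potential for which Algorithm 1 is efficient and has ratio $\ln|H|+\gamma(\alpha)\ln(1/\epsilon)+O(1)$.*

Both terms are necessary, whatever their relative size.

**Theorem 4.2.** *Fix a polygonal $\alpha$, $\delta>0$ and $\theta\ge0$. Under Assumption 3.1, no efficient algorithm for Problem 1 has ratio*

$$(1-\delta)\big(\ln|H|+\gamma(\alpha)\ln(1/\epsilon)\big)$$

*for all sufficiently small $\epsilon$. This holds even for unit costs, explicitly given weighted coverage functions, and instances in which $\ln|H|/\ln(1/\epsilon)$ is within $\delta$ of $\theta$.*

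The proof reduces from label cover. Each response encodes the history of nearby queries. This lets the adversary make new coverage overlap what the algorithm already has. A satisfying labeling nevertheless gives one set of queries that succeeds under every choice of responses.

### 4.3 Non-Interactive Version

**Theorem 4.3.** *For every Lipschitz curve $\alpha$ as in Section 3, the non-interactive version has an efficient randomized algorithm with ratio $2\ln|H|+\ln(1/\epsilon)+O(1)$.*

The algorithm uses a linear program to fix, for each hypothesis, one distribution over target points near the curve. We compare the rounded solution with the coordinatewise maximum of a Poisson sample from that distribution. The expectation of this maximum approaches feasibility at the full exponential rate, even when the curve is not convex (Lemma C.3).

The coefficient of $\ln(1/\epsilon)$ cannot be lowered unless P = NP. Take one hypothesis with $G_h=0$, and let $F_h$ be $A$ times the covered fraction of an $n$-element universe. Tolerance $A/(2n)$ then demands a set cover, which is hard to approximate within $(1-\delta)\ln n$ [6].

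Define the *precision coefficient* of a problem as the infimum of all $a$ for which some efficient algorithm has ratio $a\ln(1/\epsilon)+O(1+\ln|H|)$. Theorems 4.1–4.3, with $\theta=0$ in Theorem 4.2, give the following.

**Corollary 4.4.** *Under Assumption 3.1, the precision coefficient for a polygonal $\alpha$ is $\gamma(\alpha)$ with interaction and $1$ without it. The two agree if and only if $\alpha$ is convex.*

### 4.4 Several Distance Functions

**Proposition 4.5.** *For every $d\ge2$ and every Lipschitz surface $\alpha$ as in Section 3, there is a potential for which Algorithm 1 is efficient and has ratio $\ln|H|+d\ln(1/\epsilon)+O(1)$.*

Interaction can account for almost all of this factor $d$. For rational $L\in(0,1)$ and $z\in\mathbb R^d_{\ge0}$, let

$$\|z\|_L=(1-L)\max_k z_k+L\sum_k z_k,\qquad \alpha_{d,L}(g)=\min\{f\ge0:\ \|(f,g)\|_L\ge1+(d-1)L\}.$$

**Theorem 4.6.** *For the surface $\alpha_{d,L}$, the non-interactive version has an efficient randomized algorithm with ratio $(d+1)\ln|H|+\ln(1/\epsilon)+O(1)$. Under Assumption 3.1, the interactive version has precision coefficient at least $d/(1+(d-1)L)$.*

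## 5 Summary of Results & Discussion

Table 1 collects the precision coefficients.

| Threshold | Non-interactive | Interactive |
|---|---|---|
| Convex polygonal curve | $1$ | $1$ |
| Any polygonal curve | $1$ | $\gamma(\alpha)$ |
| Ramp $\min(1,(2-g)_+)$ | $1$ | $2$ |
| Any Lipschitz curve | $1$ | between $1$ and $2$ |
| Surface $\alpha_{d,L}$ | $1$ | between $\frac{d}{1+(d-1)L}$ and $d$ |

*Table 1: Precision coefficients, under Assumption 3.1.*

For convex polygonal curves, the dependence on $|H|$ and $\epsilon$ in [15] is optimal, while the dependence on the number of queries and on the denominator of $G_h$ can be removed. Convexity can also be dropped, at the price given by (1). For example, a corner at which the slope quadruples gives $\gamma=4/3$.

Several questions remain. We do not know the interactive coefficient for every Lipschitz curve, or whether the term $2\ln|H|$ in Theorem 4.3 can be reduced to $\ln|H|$. Our hard instances have many possible responses, and the case of binary responses is open. Our theorems do not cover discontinuous curves.

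## 6 Other Related Work

Chekuri et al. [5] and Bajpai et al. [1] study non-interactive covering of several submodular constraints, each with a prescribed requirement. In the smooth problem, the algorithm must also choose a point on the curve for each hypothesis. Our relaxation expresses this choice with Balas's formulation for disjunctions [2] and Wolsey's covering inequalities [18]. We solve it by the round-or-cut method [4]. The Poisson clock argument for a single function is due to Calinescu et al. [3], and Gupta and Levin [14] also use random sampling to round Wolsey's relaxation. Our additions are to expose the sample in a different order for each coordinate and to compare the resulting point with a non-convex curve.

Our reduction uses the outer structure of Feige's hardness proof for coverage problems [7], including partitions of a cube indexed by labels. The history-dependent responses are the new component. The potentials in Appendix A belong to the known class of ultramodular functions [16], and their closure under products generalizes the construction in [13].

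Adaptivity gaps [9, 10] compare adaptive and restricted policies on one uncertain instance. Our comparison is between the computational difficulty of two problems, each measured against its own optimum.

## 7 Conclusions

Under a standard complexity assumption, we determined the asymptotically optimal ratio for smooth ISSC with tolerance $\epsilon$ for every polygonal threshold curve. The coefficient of $\ln(1/\epsilon)$ is set by the sharpest concave corner, and this dependence disappears when the responses are known in advance.

## References

[1] T. Bajpai, C. Chekuri, and P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 1998.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

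[4] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[5] C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan, and Z. Zhang. Algorithms for covering multiple submodular constraints and applications. *Journal of Combinatorial Optimization*, 2022.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[7] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[8] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 2006.

[9] R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115, 2021.

[10] M. Goemans and J. Vondrák. Stochastic covering and adaptivity. In *LATIN*, 2006.

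[11] A. Goyal, F. Bonchi, L. Lakshmanan, and S. Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. *Social Network Analysis and Mining*, 2013.

[12] A. Guillory and J. Bilmes. Interactive submodular set cover. In *ICML*, 2010.

[13] A. Guillory and J. Bilmes. Simultaneous learning and covering with adversarial noise. In *ICML*, 2011.

[14] A. Gupta and R. Levin. The online submodular cover problem. In *SODA*, 2020.

[15] B. He and Y. Yue. Smooth interactive submodular set cover. In *NIPS*, 2015.

[16] M. Marinacci and L. Montrucchio. Ultramodular functions. *Mathematics of Operations Research*, 2005.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[18] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

---

# Supplementary Material

Inequalities between vectors are coordinatewise, and $\mathbf e_k$ is the $k$th unit vector.

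## A Analysis of the Greedy Algorithm

Let $\mathcal C$ be the class of non-increasing functions $\Phi:\mathbb R^d_{\ge0}\to\mathbb R_{\ge0}$ such that, for every $u\ge0$, the decrement $\Phi(z)-\Phi(z+u)$ is non-increasing in $z$. It contains $(a-\langle v,z\rangle)_+$ whenever $v\ge0$.

**Lemma A.1.** *The class $\mathcal C$ is closed under sums and products. If $\Phi\in\mathcal C$, then $\Phi(0)-\Phi(z_h(S))$ is monotone submodular in $S$.*

*Proof.* Closure under sums is immediate. The decrement of $\Phi\Psi$ is

$$(\Phi(z)-\Phi(z+u))\,\Psi(z)+\Phi(z+u)\,(\Psi(z)-\Psi(z+u)),$$

and all four factors are non-negative and non-increasing in $z$.

For the last claim, monotonicity is clear. Let $S\subseteq S'$ have states $z\le z'$. Adding the same pair to both sets increases the states by vectors $u\ge u'\ge0$. Hence

$$\Phi(z')-\Phi(z'+u')\le\Phi(z)-\Phi(z+u')\le\Phi(z)-\Phi(z+u).\qquad\square$$

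**Lemma A.2** (following [12]). *Suppose $\Phi\in\mathcal C$ vanishes at feasible points and is at least $\beta>0$ at violating points. Then Algorithm 1 has ratio $1+\ln(|H|\Phi(0)/\beta)$.*

*Proof.* At the current set $S$, let $r_q$ be a response to $q$ that decreases $\Gamma$ least. Run an optimal policy against the responses $r_q$. It produces a set $O$ of cost at most $OPT$ with $\Gamma(S\cup O)=0$. By Lemma A.1, the individual decreases at $S$ of the pairs in $O$ sum to at least $\Gamma(S)$.

The greedy query $q$ therefore decreases $\Gamma$ by at least $c(q)\Gamma(S)/OPT$ under every response. In particular, $c(q)\le OPT$. After total cost $C$ we have $\Gamma\le|H|\Phi(0)e^{-C/OPT}$. Since $\Gamma\ge\beta$ just before the last query, the bound follows. $\square$

The guaranteed decrease per unit cost is at least $\beta/OPT$. Evaluating the potentials below to polynomially many bits therefore changes the ratio by only $O(1)$.

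**Lemma A.3.** *Let $0<L<1$, $\gamma=2/(1+L)$ and $\mathcal K=\{(x,y):x+Ly>0,\ Lx+y>0\}$. Define*

$$\Psi(x,y)=\min(x+Ly,\ Lx+y)\,\max(x,y)^{\gamma-1}$$

*on $\mathcal K$, and $\Psi=0$ elsewhere. For every $u\ge0$, the increment $\Psi(p+u)-\Psi(p)$ is non-negative and non-decreasing in $p\in\mathbb R^2$.*

*Proof.* The cone $\mathcal K$ is convex and upward closed, and $\max(x,y)>0$ on it. Using $L\gamma=2-\gamma$, we find on $\mathcal K$ that

$$\partial_x\Psi=\begin{cases}y^{\gamma-1},&x\le y,\\ (2-\gamma)x^{\gamma-1}+(\gamma-1)\,y\,x^{\gamma-2},&x\ge y.\end{cases}$$

The two expressions agree when $x=y$. The first is positive and non-decreasing in both variables. The second is at least $Lx^{\gamma-1}$, because $y>-Lx$. Its partial derivatives are $(\gamma-1)(2-\gamma)x^{\gamma-3}(x-y)\ge0$ and $(\gamma-1)x^{\gamma-2}\ge0$.

Thus $\partial_x\Psi$, extended by zero outside $\mathcal K$, is non-negative and non-decreasing on $\mathbb R^2$. By symmetry, so is $\partial_y\Psi$. The function $\Psi$ is continuous and piecewise continuously differentiable along axis-parallel lines. Integrating along a horizontal segment and then a vertical segment proves the claim. $\square$

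*Proof of Theorem 4.1.* Extend the first piece of $\alpha$ linearly to $\kappa_{-1}=-1$, so that $s_0=s_1$. Put $\kappa_{N+1}=\kappa_N+1$ and $s_{N+1}=0$. For $0\le n\le N$, let

$$\ell_n^-(g)=\alpha(\kappa_n)+s_n(\kappa_n-g),\qquad \ell_n^+(g)=\alpha(\kappa_n)+s_{n+1}(\kappa_n-g).$$

Let $\alpha_n$ equal $\ell_n^-$ to the left of $\kappa_n$ and $\ell_n^+$ to the right. It agrees with $\alpha$ on $[\kappa_{n-1},\kappa_{n+1}]$.

We first construct $\Psi_n\in\mathcal C$ that vanishes when $f\ge\alpha_n(g)$ and is $\Omega(\epsilon^{\gamma(\alpha)})$ when $f<\alpha_n(g)-\epsilon$.

- If $s_n\ge s_{n+1}$, then $\alpha_n=\max(\ell_n^-,\ell_n^+)$. Take $\Psi_n=(\ell_n^-(g)-f)_++(\ell_n^+(g)-f)_+$. The lower bound is $\epsilon$.
- If $0=s_n<s_{n+1}$, then $\alpha_n=\min(\ell_n^-,\ell_n^+)$ and $\gamma(\alpha)=2$. Take the product of the same two terms. The lower bound is $\epsilon^2$.
- If $0<s_n<s_{n+1}$, then again $\alpha_n=\min(\ell_n^-,\ell_n^+)$. Use Lemma A.3 with $L=\sqrt{s_n/s_{n+1}}$, $x=\alpha(\kappa_n)-f$ and $y=\sqrt{s_ns_{n+1}}\,(\kappa_n-g)$. Here $\ell_n^-(g)-f=x+Ly$ and $\ell_n^+(g)-f=x+y/L$. When both exceed $\epsilon$, we get $\Psi_n\ge L\epsilon(\epsilon/2)^{\gamma-1}$, where $\gamma=2/(1+L)\le\gamma(\alpha)$.

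Now define $\Phi=\sum_{n=0}^N C_n\Psi_n$, with cutoffs

$$C_n(f,g)=(\kappa_{n+1}-g)_+\cdot\begin{cases}(\alpha(\kappa_{n-1})-f)_+,&s_n>0,\\1,&s_n=0.\end{cases}$$

By Lemma A.1, $\Phi\in\mathcal C$. It does not depend on $\epsilon$.

Suppose $C_n\Psi_n>0$ at $(f,g)$. Then $g<\kappa_{n+1}$ and $f<\alpha_n(g)$. If $g\ge\kappa_{n-1}$, this says that $f<\alpha(g)$. If $g<\kappa_{n-1}$, then $f<\alpha(\kappa_{n-1})\le\alpha(g)$. This follows from the cutoff when $s_n>0$, and from $\alpha_n(g)=\alpha(\kappa_{n-1})$ when $s_n=0$. So $\Phi$ vanishes at feasible points.

If $(f,g)$ is violating, then $g<\kappa_N$. Choose $\kappa_n$ nearest to $g$. Then $\alpha_n(g)=\alpha(g)$, and

$$\kappa_{n+1}-g\ge\tfrac12(\kappa_{n+1}-\kappa_n),\qquad \alpha(\kappa_{n-1})-f\ge\tfrac12s_n(\kappa_n-\kappa_{n-1}).$$

Hence $\Phi(f,g)=\Omega(\epsilon^{\gamma(\alpha)})$, and Lemma A.2 applies. $\square$

*Proof of Proposition 4.5.* Let $\Lambda$ be a Lipschitz constant of $\alpha$ in the maximum norm. Partition $\mathbb R^d_{\ge0}$ into grid cubes of side $\Delta=\epsilon/(2+2\Lambda)$. Let $W$ be the union of the cubes whose top corner is infeasible. It is downward closed and consists of $O(\epsilon^{-d})$ cubes.

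Put $\Phi(z)=\operatorname{vol}\{v\ge0:z+v\in W\}$. Its decrement along $u$ is $\operatorname{vol}\{v\ge0:v\not\ge u,\ z+v\in W\}$, which is non-increasing in $z$. So $\Phi\in\mathcal C$. It vanishes at feasible points, and $\Phi(0)=O(1)$. If $z$ is violating, then $z+2\Delta\mathbf 1$ is infeasible, so a whole cube of $W$ lies above $z$. Apply Lemma A.2 with $\beta=\Delta^d$. $\square$

## B Analysis of the Lower Bound

We prove one statement that covers both curves and surfaces.

**Theorem B.1.** *Let $z^\circ=(f^\circ,g^\circ)\in\mathbb Q^d$ satisfy $f^\circ=\alpha(g^\circ)$. Let $b\le z^\circ$ be a rational vector with positive entries, and let $w\ge1$ be rational. Suppose that for each $k\in[d]$, every point of the segment*

$$\{z^\circ-\rho b+\rho\,w\,b_k\mathbf e_k:\ 0\le\rho\le1\} \tag{2}$$

*is feasible. Then the conclusion of Theorem 4.2 holds for $\alpha$, with $d/w$ in place of $\gamma(\alpha)$.*

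### B.1 Queries and Tests

We use the following form of label cover [7, 17]. There is a constant $c_0>0$ such that, from a 3-CNF formula of size $n$ and an integer $\ell$, one can build the following in time $n^{O(\ell)}$:

- a bipartite graph on $U\cup V$, with degree $3^\ell$ on $U$ and degree $5^\ell$ on $V$;
- for each edge $uv$, a map $\pi_{uv}:[7^\ell]\to\Sigma$, where $|\Sigma|=2^\ell$.

A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $2^{-c_0\ell}$ fraction of the edges.

For large $n$, set

$$t=\lceil\log_2n\rceil^2,\qquad D=t^6,\qquad B=t^5,\qquad J=t^2,\qquad M=tD=JB.$$

Choose $\ell=O(\log t)$ so that $2^\ell\ge M$ and $2^{-c_0\ell}\le1/(tD^2M^2)$.

The *queries* are the triples $(u,i,x)\in U\times[D]\times[7^\ell]$, each of cost one. Index the neighbors of each $v\in V$ by the field $\mathbb F$ of order $5^\ell$, and identify $[D]$ with a subset of $\mathbb F$. A *test* is a triple $T=(v,a,a')\in V\times\mathbb F^2$. Its $i$th vertex $u_i(T)$ is the neighbor of $v$ with index $a+a'i$.

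The query $(u,i,x)$ *touches* $T$ if $u=u_i(T)$. Its *trace* on $T$ is then $(\pi_{uv}(x),i)$, consisting of a label and a position. Each query touches $15^\ell$ tests, which is a $1/|U|$ fraction of all tests.

**Lemma B.2.** *Suppose the formula is unsatisfiable, and let $Q$ be a set of at most $(t-1)D|U|$ queries. Then some test is touched by at most $M$ queries of $Q$, and their distinct traces on it have distinct labels.*

*Proof.* Call a test *light* if at most $M$ queries of $Q$ touch it. A uniformly random test is touched by at most $(t-1)D$ queries on average. It is therefore light with probability at least $1/t$.

Fix positions $i\ne i'$. Let $p$ be the probability that a random test is light and has traces with a common label at these two positions. We build a random labeling. Each $u$ takes a uniform $x$ with $(u,i,x)\in Q$. Each $v$ picks a uniform neighbor $u'$ and a uniform $x'$ with $(u',i',x')\in Q$, and takes the label $\pi_{u'v}(x')$. An empty list gives an arbitrary label.

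Given $v$, the vertices $u_i(T)$ and $u_{i'}(T)$ are independent uniform neighbors of $v$. So this labeling satisfies at least a $p/M^2$ fraction of the edges in expectation. Hence $p\le1/(tD^2)$. The sum over all pairs of positions is less than $1/t$, so some light test has no such collision. $\square$

### B.2 Hypotheses

A *history* is a sequence of at most $M$ elements of $\Sigma\times[D]$ with distinct labels. It is *full* if it has length $M$. We cut each history into consecutive blocks of length $B$, numbered from $0$.

Fix a rational $\xi\in[0,1)$, which will control the size of $H$, and let $K=\lceil(1-\xi)B/d\rceil+t^4$. A *coloring* is a map $\chi:\Sigma\to[d]\cup\{\star_1,\dots,\star_D\}$. It *suits* a full history if:

1. no trace $(\sigma,i)$ in the history has $\chi(\sigma)=\star_i$; and
2. each block has at most $K$ labels of each color $k\in[d]$.

**Lemma B.3.** *In time $2^{\operatorname{poly}(t)}$, one can construct a list of $e^{\xi t+O(\log t)}$ colorings such that every full history is suited by one of them.*

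*Proof.* Color the labels independently, using each $k\in[d]$ with probability $(1-\xi)/d$ and each $\star_i$ with probability $\xi/D$. For a fixed full history, condition 1 holds with probability $(1-\xi/D)^{tD}\ge e^{-\xi t-1}$.

Given condition 1, the colors remain independent. The number of labels of color $k$ in a block has mean at most $(1-\xi)B/d+1$ and variance at most $B$. By Chebyshev's inequality, condition 2 fails with conditional probability at most $dJB/(t^4-1)^2=O(1/t)$. So for large $t$, the coloring suits the history with probability at least $e^{-\xi t-2}$.

There are $2^{\operatorname{poly}(t)}$ histories and colorings. Repeatedly choose the coloring that suits the most remaining full histories. This ends after $e^{\xi t}\operatorname{poly}(t)$ steps. If necessary, repeat colorings until the list has at least $e^{\xi t}$ entries. $\square$

The *hypotheses* are the pairs $(T,\chi)$, where $T$ is a test and $\chi$ is an entry of this list. There are $n^{O(\log t)}=e^{o(t)}$ tests. Put

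$$\rho_j=(1-wK/D)^j,\qquad \epsilon=b_1\rho_J/2.$$

Since $K/D=(1-\xi)/(dt)+O(t^{-2})$, we obtain

$$\ln|H|=\xi t+o(t),\qquad \frac dw\ln\frac1\epsilon=(1-\xi)t+O(1). \tag{3}$$

### B.3 Responses and Objective Functions

Give $\Omega=[D]^\Sigma$ the uniform distribution. For a trace $\tau=(\sigma,i)$, let $I_\tau$ be the indicator of $\{\omega\in\Omega:\omega_\sigma=i\}$.

Fix a coloring and a history. For each $j$ such that the history has at least $jB$ entries, we define an *envelope* $X_j:\Omega\to\mathbb R^d_{\ge0}$. Let $E_{j,k}$ consist of the first $K$ traces of color $k$ in block $j$, or all of them if there are fewer. Start with the constant function $X_0=z^\circ-b$, and set

$$X_{j+1}=X_j+w\rho_j\sum_{k=1}^d b_k\mathbf e_k\Big(\sum_{\tau\in E_{j,k}}I_\tau+\frac{K-|E_{j,k}|}{D}\Big). \tag{4}$$

The envelopes increase with $j$. The function $X_j$ is determined by the first $jB$ traces, and it depends only on the coordinates of $\omega$ indexed by their labels. The expression in parentheses has mean $K/D$, so

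$$\mathbb E X_j=z^\circ-\rho_jb. \tag{5}$$

A *response* is either the symbol $\top$ or a list of $15^\ell$ histories, each of length less than $M$. The entries of a list correspond, in a fixed order, to the tests that the query touches.

For a hypothesis $h=(T,\chi)$, each pair $(q,r)$ has a *profile* $Y_{q,r}:\Omega\to\mathbb R^d_{\ge0}$. If $r=\top$, the profile is the constant $A\mathbf e_1$. If $r\ne\top$ and $q$ does not touch $T$, it is zero. In the remaining case, let $\tau=(\sigma,i)$ be the trace of $q$ on $T$.

- If $\chi(\sigma)=\star_{i'}$, the profile is $A\mathbf e_1$ when $i'=i$ and zero otherwise.
- If $\chi(\sigma)=k\in[d]$, let $\eta$ be the history that $r$ lists for $T$. Replace $\eta$ by the empty history if it contains the label $\sigma$. With $j=\lfloor|\eta|/B\rfloor$ and $X_j$ computed from $\chi$ and $\eta$, set

$$Y_{q,r}=I_\tau\cdot(X_j+w\rho_jb_k\mathbf e_k). \tag{6}$$

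Finally, let

$$z_h(S)=\mathbb E_\omega\max_{(q,r)\in S}Y_{q,r}(\omega),$$

where the maximum is coordinatewise and is zero for $S=\emptyset$. Splitting the profiles into level sets shows that each coordinate is a weighted coverage function. We take $q(h)=\{\top\}$. This response never increases a distance, as Problem 1 requires. The whole instance can be written explicitly in time $2^{\operatorname{poly}(t)}$.

### B.4 Completeness and Soundness

**Lemma B.4.** *If the formula is satisfiable, then $OPT\le D|U|$.*

*Proof.* Take a satisfying labeling, with label $x_u$ at $u$. Ask $(u,i,x_u)$ for all $u$ and $i$, and consider arbitrary responses. If any response is $\top$, every state is feasible.

Otherwise, fix $h=(T,\chi)$. Exactly $D$ of the queries touch $T$, and their traces are $(\sigma,1),\dots,(\sigma,D)$ for one label $\sigma$. If $\chi(\sigma)=\star_i$, then the query at position $i$ gives utility $A$.

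If $\chi(\sigma)=k$, the $D$ profiles have disjoint supports. In (6), the envelope does not depend on $\omega_\sigma$. By (5), each profile therefore has mean

$$\tfrac1D\,(z^\circ-\rho_jb+\rho_jwb_k\mathbf e_k)$$

for some $j$, which may vary with the position. The state of $h$ is thus an average of $D$ points of the same segment (2), and it is feasible. $\square$

Now consider the following adversary. For each test, it keeps the distinct traces seen so far, in order of first appearance. When a query is asked, it first updates these lists. For each touched test, it then reports the part of the list that strictly precedes the query's trace. If that part is not a history of length less than $M$, it reports the empty history. A repeated query receives the same response, so every run is consistent with a fixed target.

**Lemma B.5.** *If the formula is unsatisfiable, then after at most $(t-1)D|U|$ queries to this adversary, some state is violating.*

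*Proof.* Apply Lemma B.2 to the queries that were asked, obtaining a test $T$. The adversary's list for $T$ is a history. Since $|\Sigma|\ge M$, we can extend it to a full history. Choose a listed coloring $\chi$ that suits the extension, and let $X_0,\dots,X_J$ be the corresponding envelopes. Put $h=(T,\chi)$.

By condition 1, an observed pair has profile zero unless its trace $\tau$ on $T$ has some color $k\in[d]$. Suppose such a trace lies in block $j$. The reported history is exactly the prefix before $\tau$, so (6) uses our envelope $X_j$. By condition 2, $\tau\in E_{j,k}$. Comparing (6) with (4) shows that the profile is at most $X_{j+1}\le X_J$ everywhere.

Hence $z_h(S)\le\mathbb EX_J=z^\circ-\rho_Jb$. This gives $F_h(S)\le f^\circ-2\epsilon$, while $\alpha(G_h(S))\ge\alpha(g^\circ)=f^\circ$. $\square$

*Proof of Theorem B.1.* By (3), the quotient $\ln|H|/\ln(1/\epsilon)$ tends to $\xi d/(w(1-\xi))$. Choose $\xi$ so that this limit is within $\delta/2$ of $\theta$.

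Suppose an efficient algorithm has the stated ratio. By (3), that ratio is $(1-\delta+o(1))t\le t-1$ on our instances. Simulate the algorithm against the adversary, and accept if it reaches the goal within $(t-1)D|U|$ queries.

By Lemma B.5, an unsatisfiable formula is never accepted. By Lemma B.4, a satisfiable formula is accepted in expected time $2^{\operatorname{poly}(t)}=2^{\operatorname{polylog}n}$. Stopping the simulation at three times this bound gives an algorithm that contradicts Assumption 3.1. $\square$

*Proof of Theorem 4.2.* If $\alpha$ has a concave corner, let $z^\circ$ be a vertex attaining the maximum in (1). Otherwise, let $z^\circ$ be a rational point inside a strictly decreasing piece. Write $s^-\le s^+$ for the absolute slopes to its left and right. In both cases $s^+>0$, and both coordinates of $z^\circ$ are positive.

Choose a rational $L>0$ with $L^2\ge s^-/s^+$. Let $w=1+L$ and $b=b_2\cdot(Ls^+,1)$, for a sufficiently small rational $b_2>0$. The two segments (2) leave $z^\circ$ in the directions $(L^2s^+,-1)$ and $(-Ls^+,L)$. The first is feasible because $L^2s^+\ge s^-$. The second lies on the curve.

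As $L$ decreases to $\sqrt{s^-/s^+}$, the coefficient $2/w$ tends to $\gamma(\alpha)$. Choose $L$ close enough and apply Theorem B.1 with $\delta/2$ in place of $\delta$. $\square$

## C Analysis of the Non-Interactive Version

### C.1 Relaxation and Rounding

Let $\mathcal P\subset\mathbb Q^d_{\ge0}$ be a set of polynomially many *target points*, such that every feasible point dominates one of them. The *levels* of coordinate $k$ are $0$ and the values $P_k$ for $P\in\mathcal P$. Write $\delta_{h,k,y}(S)=(y-z_{h,k}(S))_+$.

For an integer budget $\bar c\ge1$, the linear program has non-negative variables $x_q$, $p_{h,P}$ and $x_{h,P,q}$, with constraints

$$x_q\le1,\qquad\sum_qc(q)x_q\le\bar c,\qquad\sum_Pp_{h,P}=1,\qquad\sum_Px_{h,P,q}=x_q. \tag{7}$$

For all $h$, $P$, $k$, levels $y\le P_k$ and sets $S\subseteq\mathcal Q$, it also requires

$$\sum_qx_{h,P,q}\big(\delta_{h,k,y}(S)-\delta_{h,k,y}(S\oplus q)\big)\ \ge\ p_{h,P}\,\delta_{h,k,y}(S). \tag{8}$$

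The program is feasible when $\bar c\ge OPT$. Let $x$ be the indicator of an optimal set, let $p_{h,\cdot}$ select a target point dominated by the resulting state of $h$, and put $x_{h,P,q}=p_{h,P}x_q$. Then (8) follows from submodularity.

Fix a positive integer $t$. Given a point satisfying (7), a *trial* proceeds as follows.

1. Independently draw $\mathrm{Poisson}(tx_q)$ copies of each query $q$. Let $R$ be the set of queries drawn.
2. For each $h$, independently mark each copy of $q$ with a target point $P$, chosen with probability $x_{h,P,q}/x_q$, and with a uniform time in $[0,1]$.
3. For each $h$ and $k$, order the target points by increasing $P_k$, breaking ties in a fixed way. Sort the copies by target point and then by time. At every prefix $S$, including the empty one, check all the inequalities (8) for this $h$ and $k$.

Let $Z_h$ be the event that all the checks for $h$ pass. For a fixed $h$, define the measure $\mu(P)=tp_{h,P}$, of total mass $t$, and its tails $m_k(s)=\mu\{P:P_k>s\}$. A *Poisson sample* from $\mu$ contains each $P$ independently with probability $1-e^{-\mu(P)}$. The maximum over an empty sample is zero.

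**Lemma C.1.** *For every $h$, $k$ and level $y$,*

$$\mathbb E\big[\mathbf 1_{Z_h}(y-z_{h,k}(R))_+\big]\le\int_0^ye^{-m_k(s)}\,ds.$$

*Proof.* Expose the copies in the order used for $(h,k)$. Call the process *alive* as long as all prefixes so far have passed their checks. In the phase of $P$, copies of $q$ arrive during $[0,1]$ at rate $tx_{h,P,q}$, independently of earlier phases.

Let $y'=\min(y,P_k)$. By (8), the quantity $\mathbf 1_{\rm alive}\,\delta_{h,k,y'}$ has drift at most $-\mu(P)$ times its value. Its conditional expectation after the phase is therefore at most $e^{-\mu(P)}$ times its initial value.

For $V=\mathbf 1_{\rm alive}\,\delta_{h,k,y}$, we claim that

$$\mathbb E[V_{\rm after}\mid\text{earlier phases}]\le e^{-\mu(P)}V_{\rm before}+(1-e^{-\mu(P)})(y-y').$$

This is trivial if the process is already dead. If it is alive and the coordinate starts at or below $y'$, use $\delta_{h,k,y}\le(y-y')+\delta_{h,k,y'}$, which is an equality at the start of the phase. If the coordinate starts above $y'$, use $V_{\rm after}\le V_{\rm before}\le y-y'$.

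Now expose a Poisson sample from $\mu$ in the same order. Since $P_k$ is non-decreasing along this order, $(y-\max P_k)_+$ satisfies the same recursion with equality, starting from $y$. Its final expectation is $\int_0^ye^{-m_k(s)}ds$. On $Z_h$ the process stays alive throughout, so the lemma follows. $\square$

**Lemma C.2.** *Suppose $t$ is polynomially bounded and, for every point satisfying (7) and every $h$,*

$$\Pr[Z_h\text{ holds and }z_h(R)\text{ is violating}]\le\frac1{26|H|}. \tag{9}$$

*Then there is an efficient randomized algorithm with ratio $t+1$.*

*Proof.* Feige's inequality [8] states that a sum of independent non-negative random variables, each of mean at most $1$, is less than its mean plus $1$ with probability at least $1/13$. The total cost of the copies is a sum of $t$ independent variables of mean at most $\bar c$. So $c(R)\le(t+1)\bar c$ with probability at least $1/13$.

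By (9), with probability at least $1/26$, a trial either finds a violated inequality (8) or produces a set of cost at most $(t+1)\bar c$ with no violating state. Both outcomes can be recognized.

Run the ellipsoid method on (7)–(8). At each candidate point satisfying (7), repeat trials until one of these outcomes occurs. Use a violated inequality as a cut, and stop if a set is found. In expected polynomial time, this either finds a set or proves that the program is infeasible. In the second case, $\bar c<OPT$.

We have $1\le OPT\le c(\mathcal Q)$. Binary search therefore finds a successful budget $\bar c$ such that $\bar c-1$ is zero or has been proved infeasible. This budget is at most $OPT$. $\square$

### C.2 Lipschitz Curves

Let $d=2$. Let $\Lambda$ be a Lipschitz constant of $\alpha$, and let $\kappa$ be a rational number with $\alpha(\kappa)=0$.

**Lemma C.3.** *Let $\nu$ be a measure of total mass $t'$ on finitely many points $(a,g)\ge0$ with $g\le\kappa$ and $a\ge\alpha(g)-\epsilon/2$. Let $(\bar f,\bar g)$ be the expected coordinatewise maximum of a Poisson sample from $\nu$. Then*

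$$\bar f\ge\alpha(\bar g)-\epsilon/2-(A+\Lambda\kappa)e^{-t'}.$$

*Proof.* Let $u(s)=\nu\{g>s\}$, which is non-increasing. From $\bar g=\int_0^\infty(1-e^{-u(s)})\,ds$, we get

$$\int_{\bar g}^\infty(1-e^{-u(s)})\,ds=\int_0^{\bar g}e^{-u(s)}ds\le\bar g\,e^{-u(\bar g)}.$$

Let $g_{\min}$ be the least second coordinate in the sample. Then

$$\mathbb E\big[(g_{\min}-\bar g)_+;\ \text{sample non-empty}\big]=\int_{\bar g}^\infty e^{-(t'-u(s))}(1-e^{-u(s)})\,ds\le e^{-t'+u(\bar g)}\,\bar g\,e^{-u(\bar g)}\le\kappa e^{-t'}.$$

In a non-empty sample, the largest first coordinate is at least

$$\alpha(g_{\min})-\epsilon/2\ \ge\ \alpha(\bar g)-\Lambda(g_{\min}-\bar g)_+-\epsilon/2.$$

The sample is empty with probability $e^{-t'}$, and its maximum is then $0\ge\alpha(\bar g)-A$. Taking expectations proves the lemma. $\square$

*Proof of Theorem 4.3.* Let $\Delta=\kappa/\lceil2\Lambda\kappa/\epsilon\rceil$. Use the target points

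$$P^j=\big(\alpha((j+1)\Delta),\ j\Delta\big),\qquad 0\le j\le\kappa/\Delta.$$

A feasible point $(f,g)$ dominates $P^j$ for $j=\lfloor\min(g,\kappa)/\Delta\rfloor$. Each $P^j$ meets the conditions of Lemma C.3. Set

$$\lambda=\ln(52|H|),\qquad t=\big\lceil2\lambda+\ln(2(A+\Lambda\kappa)/\epsilon)\big\rceil.$$

We verify (9) for a fixed $h$. For $k=1,2$, let $y_k=\min\{s\ge0:m_k(s)\le\lambda\}$, which is a level. Put

$$z_k^*=\int_0^\infty\big(1-e^{\lambda-m_k(s)}\big)_+ds=y_k-e^\lambda\int_0^{y_k}e^{-m_k(s)}ds.$$

Lemma C.1 and Markov's inequality give $\Pr[Z_h\text{ and }z_{h,k}(R)<z_k^*]\le e^{-\lambda}$. (If $y_k=0$, this event is empty.) Since $2e^{-\lambda}=1/(26|H|)$, it remains to show that $z^*$ is not violating.

Order the target points by $j$, and remove mass $\lambda$ from each end of $\mu$. This leaves a measure $\nu$ of mass $t-2\lambda$. Each set $\{P_k>s\}$ is a prefix or a suffix of the order, so $\nu\{P_k>s\}\le(m_k(s)-\lambda)_+$. Hence $z^*$ dominates the expected maximum $(\bar f,\bar g)$ of a Poisson sample from $\nu$.

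By Lemma C.3 and the choice of $t$, we have $\bar f\ge\alpha(\bar g)-\epsilon$. So $z^*$ is not violating, and Lemma C.2 gives the ratio $t+1=2\ln|H|+\ln(1/\epsilon)+O(1)$. $\square$

### C.3 Several Distance Functions

*Proof of Theorem 4.6.* Let $w=1+(d-1)L$. A point $z$ is feasible exactly when $\|z\|_L\ge w$. For $z,u\ge0$,

$$L\sum_ku_k\ \le\ \|z+u\|_L-\|z\|_L\ \le\ \sum_ku_k. \tag{10}$$

It follows that $\alpha_{d,L}$ is non-increasing and Lipschitz. It has bounded support because $\|z\|_L\ge\max_kz_k$.

For the lower bound, take $z^\circ=b=\mathbf 1$. Since $\|(1-\rho)\mathbf 1+\rho w\mathbf e_k\|_L=w$, the segments (2) are feasible. Apply Theorem B.1 with $\theta=0$.

For the algorithm, let $\Delta=1/\lceil2d/(L\epsilon)\rceil$. The target points are the points $P\in\Delta\mathbb Z^d\cap[0,d]^d$ with $\|P\|_L\ge w-L\epsilon/2$. Capping the coordinates of a feasible point at $d\ge w$ preserves feasibility. Rounding down then gives a target point, by (10). Set

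$$\lambda=\ln(26d|H|/L),\qquad t=\lceil(d+1)\lambda+\ln(2d/\epsilon)\rceil.$$

Fix $h$, and define

$$y_k^+=\min\{s\ge0:m_k(s)\le\lambda\},\qquad y_k^-=\min\{s\ge0:m_k(s)<t-d\lambda\}.$$

Then $y_k^-\le y_k^+\le d$. Let $W=\max_k(y_k^+-y_k^-)$. Splitting the integral in Lemma C.1 at $y_k^-$ gives

$$\mathbb E\big[\mathbf 1_{Z_h}(y_k^+-z_{h,k}(R))_+\big]\le d\,e^{-(t-d\lambda)}+We^{-\lambda}\le e^{-\lambda}(\epsilon/2+W).$$

Sum over $k$ and apply Markov's inequality. Except with probability $1/(26|H|)$, either $Z_h$ fails or

$$\sum_k(y_k^+-z_{h,k}(R))_+\le L(\epsilon/2+W). \tag{11}$$

Choose a coordinate $k$ that attains $W$. The target points with $P_k\le y_k^-$ have mass greater than $d\lambda$, while those with $P\not\le y^+$ have mass at most $d\lambda$. So some target point satisfies both $P\le y^+$ and $P_k\le y_k^-$. By (10),

$$\|y^+\|_L\ge w-L\epsilon/2+LW.$$

When (11) holds, (10) now gives $\|z_h(R)\|_L\ge w-L\epsilon$, and hence $\|z_h(R)+\epsilon\mathbf e_1\|_L\ge w$. Thus $z_h(R)$ is not violating. This proves (9), and Lemma C.2 gives the ratio $(d+1)\ln|H|+\ln(1/\epsilon)+O(1)$. $\square$
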